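\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,enumitem}
\usepackage[round,authoryear]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\1}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{One proof of universality for weak and strong \(e\)-detectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ramdas showed that the threshold crossings of strong e-detectors are exactly
the alarm times obeying an optional-horizon inequality, and that those of weak
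e-detectors are exactly the alarm times controlling the average run length
(ARL). We prove both equivalences by one short argument, for general clocks,
filtrations and composite nulls. We also simplify the proofs of the two
accompanying characterizations of the strong class, by truncated means and by
martingale domination. The latter is obtained without solving an
optimal-stopping problem. The gain for the equivalences comes from merging
their proofs: for the strong equivalence alone, we do not improve on the known
two-display argument. Instead, we show by examples that its witness and its
choice of stopping time can be forced.
\end{abstract}

\noindent\textbf{Keywords:} average run length; change detection; e-detector;
martingale domination; optional stopping; universality.

\section{Introduction}

A class of processes is universal for an error criterion when thresholding its
members produces all the procedures that meet the criterion, and no others.
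Sequential testing is the familiar case. Thresholding an e-process at
\(1/\alpha\) gives a level-\(\alpha\) test, and each such test is recovered
from its own rejection indicator, divided by \(\alpha\)
\citep[Proposition~7.8]{rw}.

\citet{ra} found two counterparts in change detection. Write \(T_b(M)\) for the
first time that a process \(M\) reaches \(b\). His main result is that, for an
alarm time \(T\) and with the inequalities required under every null law \(P\),
\begin{align}
bP(T\leq\sigma)\leq\E_P[\sigma]\ \text{for all stopping times }\sigma
&\iff T=T_b(M),\ M\text{ a strong e-detector},\label{eq:s}\\
b\leq\E_P[T]
&\iff T=T_b(M),\ M\text{ a weak e-detector}.\label{eq:w}
\end{align}
He also allows a general clock in place of elapsed time. The four implications
are verified separately, and each verification is already brief. We ask:

\begin{quote}
How much of this argument can be removed, and how much is forced by the
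statement?
\end{quote}

\paragraph{A common argument.}
ARL control is the optional-horizon inequality at the single horizon
\(\sigma=T\). The family of all horizons and the family \(\{T\}\) are both
closed under \(\sigma\mapsto\sigma\wedge T\). This lets one computation and one
estimate prove \eqref{eq:s} and \eqref{eq:w} together, at full strength.

The saving is modest, and it falls short of a simpler proof of \eqref{eq:s}
taken alone. Restricted to that equivalence, our argument is the known one.
More can be removed from the two results that make \eqref{eq:s} checkable,
which describe the strong class by run-length laws and by martingale
majorants. Table~\ref{tab} lists the changes.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabularx}{\textwidth}{@{}>{\raggedright\arraybackslash}p{0.25\textwidth}
>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X@{}}
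\toprule
Result in \citet{ra} & Proof there & Proof here\\
\midrule
Universality (Theorems 3.3, 3.6, 5.8, 8.3)
& A witness check and an estimate for each class
& One witness check and one estimate for both\\
Run-length laws (Theorem 8.6)
& A lemma classifying censored horizons by their tail events
& One atom, examined at one time\\
Martingale domination (Theorem 8.10)
& Essential suprema, optimal stopping times, pasting, and a limit
& A one-step delay, iterated, and a limit\\
\bottomrule
\end{tabularx}
\caption{The results reproved below. No hypothesis is added to any of them.}
\label{tab}
\end{table}

Section~\ref{sec:background} gives definitions and attributions.
Section~\ref{sec:main} proves the main theorem, and Section~\ref{sec:forced}
examines what is left in that proof. Section~\ref{sec:strong} treats the two
further characterizations.

\section{Background, notation, and related work}\label{sec:background}

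\subsection{Filtrations, horizons, and clocks}

We use the conventions of \citet{ra}. The null class \(\cP\) is any nonempty set
of probability measures on a filtered space
\((\Omega,\cF,(\cF_n)_{n\geq0})\), and \(\N=\{1,2,\ldots\}\). Stopping times,
also called horizons, may equal \(0\) or \(\infty\). An \emph{alarm time} is a
stopping time \(T\geq1\). The event \(\{T\leq\sigma\}\) always includes the
requirement \(T<\infty\). For a nonnegative adapted process \(M\), put
\[
M_\infty:=\liminf_n M_n,\qquad
M_\tau^\dagger:=M_\tau\1\{\tau<\infty\},\qquad
T_c(M):=\inf\{n\geq1:M_n\geq c\},
\]
with \(\inf\varnothing=\infty\) and \(\infty\cdot0=0\). Expectations may be
infinite.

A \emph{clock} \(C\) is an adapted process with nonnegative, nondecreasing
paths. It is \emph{proper} if \(C_0=0\) and \(P(C_\infty=\infty)=1\) for all
\(P\in\cP\). The \emph{calendar clock} is \(C_n=n\).

\subsection{Strong and weak processes}

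\begin{definition}[Two notions of validity]
Let \(C\) be a clock and let \(M\) be nonnegative and adapted.
\begin{enumerate}[label=\textup{(\alph*)}]
\item \(M\) is \emph{strong} if \(\E_P[M_\tau]\leq\E_P[C_\tau]\) for all
\(P\in\cP\) and all stopping times \(\tau\).
\item For proper \(C\), \(M\) is \emph{weak} if \(M_0=0\) and
\(\E_P[M^\dagger_\tau]\leq\E_P[C_\tau]\) for all \(P\in\cP\) and all
\(\tau=T_c(M)\) with \(c>0\).
\end{enumerate}
\end{definition}

These are the strong and weak clocked e-processes of \citet{ra}. The calendar
clock, with \(M_0=0\), gives strong and weak e-detectors.

\subsection{Related work}

Strong e-detectors and their ARL guarantee are due to \citet{srr}. The
statements of Theorems~\ref{thm:main}, \ref{thm:law} and~\ref{thm:mart}, and
their indicator witness, are those of \citet{ra}, the closest earlier work.
Strong validity is the domination relation of \citet{lenglart}. Stopping at a
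level crossing to obtain a maximal inequality is the classical device behind
his inequality and that of \citet{ville}. \citet[Section~3.1]{rb} gives a
compact restatement of the original proof of \eqref{eq:s}.

Martingale domination of e-processes through the envelope of \citet{snell}
appears in \citet{rrlk}. For the calendar clock and trivial \(\cF_0\),
\citet[Theorem~4.4(iii)]{rb} shortens the original proof of
Theorem~\ref{thm:mart}. That argument solves the finite-horizon stopping
problems by backward induction and then takes a monotone limit. We take the
limit in the same way, but replace the finite-horizon theory by
Lemma~\ref{lem:delay}. The operator in that lemma is the classical
value-iteration operator for excessive majorants; see
\citet[Chapter~2]{shiryaev}.

These citations are attributions only. The proofs use just the basic
properties of conditional expectation, monotone convergence, Fatou's lemma, and
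optional sampling at bounded times.

\section{Weak and strong universality: a common proof}\label{sec:main}

Fix \(b>0\), a clock \(C\), and an alarm time \(T\). Define the adapted process
\[
I_n:=b\1\{T\leq n\},\qquad n\geq0.
\]
It starts at zero, crosses each level in \((0,b]\) at time \(T\), and crosses no
higher level.

\begin{theorem}[Universality]\label{thm:main}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item \(T=T_b(M)\) for some strong \(M\) if and only if
\(bP(T\leq\sigma)\leq\E_P[C_\sigma]\) for all \(P\in\cP\) and all stopping
times \(\sigma\).
\item Let \(C\) be proper. Then \(T=T_b(M)\) for some weak \(M\) if and only if
\(b\leq\E_P[C_T]\) for all \(P\in\cP\).
\end{enumerate}
In both cases, whenever a representation exists, \(M=I\) is one.
\end{theorem}

\begin{proof}
Let \(\cH\) consist of all stopping times in case (a), and of \(T\) alone in
case (b). By definition, \(I\) is valid in the relevant sense exactly when
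\begin{equation}\label{eq:common}
bP(T\leq\sigma)\leq\E_P[C_\sigma]\qquad(P\in\cP,\ \sigma\in\cH).
\end{equation}
This is the stated criterion: verbatim in (a), and in (b) because either
\(P(T<\infty)=1\) or \(\E_P[C_T]=\infty\). So the criterion makes \(I\) a
representation.

Now let \(M\) be any representation and let \(\sigma\in\cH\). The validity of
\(M\) applies at \(\sigma\wedge T\), which in case (b) is \(T_b(M)\). As
\(M^\dagger_{\sigma\wedge T}\geq b\1\{T\leq\sigma\}\),
\begin{equation}\label{eq:chain}
bP(T\leq\sigma)\leq\E_P[M^\dagger_{\sigma\wedge T}]
\leq\E_P[C_{\sigma\wedge T}]\leq\E_P[C_\sigma],
\end{equation}
which is \eqref{eq:common}.
\end{proof}

The calendar clock gives \eqref{eq:s} and \eqref{eq:w}. The constant clock
\(C_n=1\) in part (a) gives the representation of sequential tests by
e-processes.

\section{The remaining ingredients cannot be dropped}\label{sec:forced}

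The proof makes two choices, the witness \(I\) and the horizon
\(\sigma\wedge T\). Each can be forced even for one null law and the calendar
clock.

\begin{proposition}[The witness is forced]\label{prop:witness}
Let \(T\) be geometric on \(\N\) with mean \(b\geq1\). Every strong e-detector
\(M\) with \(T_b(M)=T\) satisfies \(M_{n\wedge T}=I_n\) almost surely for all
\(n\).
\end{proposition}

\begin{proof}
We have \(M_{n\wedge T}\geq I_n\) pointwise, whereas
\[
\E[M_{n\wedge T}]\leq\E[n\wedge T]=\sum_{j=0}^{n-1}(1-1/b)^j
=bP(T\leq n)=\E[I_n].\qedhere
\]
\end{proof}

\begin{proposition}[The horizon is forced]\label{prop:horizon}
There is a nonnegative adapted process \(M\), with \(M_0=0\) and
\(T:=T_7(M)\), such that \(\E[M_\tau]\leq\E[\tau]\) for every stopping time
other than \(2\wedge T\), and yet \(7P(T\leq2)>2\).
\end{proposition}

\begin{proof}
Give the points of \(\Omega=\{1,2,\infty\}\) probabilities \(0.1,0.2,0.7\).
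Let \(\cF_0\) be trivial, let \(\cF_1\) be generated by \(\{1\}\), and let
\(\cF_n\) contain all subsets for \(n\geq2\). Put \(T(\omega)=\omega\) and
\(M_n=7\cdot\1\{T=n\}\). Then \(T_7(M)=T\) and \(7P(T\leq2)=2.1\).

For a stopping time \(\tau\), we have \(\E[M_\tau]=7P(A)\), where
\(A=\{\tau=T<\infty\}\). We may assume \(A\neq\varnothing\). Then \(\tau\geq1\)
everywhere, since \(\cF_0\) is trivial. If \(2\in A\), then also
\(\tau(\infty)\geq2\), since \(\cF_1\) does not separate \(2\) from \(\infty\).
There are three cases.
\begin{itemize}
\item If \(A=\{1\}\), then \(\E[M_\tau]=0.7<1\leq\E[\tau]\).
\item If \(A=\{2\}\), then \(\tau\geq2\) everywhere and \(\E[M_\tau]=1.4<2\).
\item If \(A=\{1,2\}\), then \(\E[M_\tau]=2.1\) and
\(\E[\tau]=0.5+0.7\,\tau(\infty)\). The latter is at least \(2.6\) unless
\(\tau(\infty)=2\), that is, unless \(\tau=2\wedge T\).\qedhere
\end{itemize}
\end{proof}

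Thus validity at all other stopping times together cannot replace the middle
inequality of \eqref{eq:chain}. Each outer inequality uses one hypothesis, and
part (a) of the theorem fails without it.

\begin{example}[Nonnegativity and monotonicity]
Let \(\cF_0\) be trivial and let a fair sign \(\varepsilon\) be seen at time
one. Put \(M_0=0\) and \(M_n=3\varepsilon\) for \(n\geq1\). This signed process
has \(\E[M_\tau]=0\leq\E[\tau]\) for every \(\tau\), but
\(3P(T_3(M)\leq1)=3/2>1\).

If instead the clock may decrease, take \(M_n=C_n=\1\{n=1\}\). Validity holds
with equality, but \(P(T_1(M)\leq2)=1>0=C_2\).
\end{example}

\section{Two further descriptions of the strong class}\label{sec:strong}

\subsection{Run-length laws}

In this subsection \(C_n=n\). The \emph{minimal alarm filtration} \((\cG_n)\)
has \(\cG_n\) generated by the events \(\{T\leq j\}\), \(j\leq n\). These
generators all miss \(\{T>n\}\). Hence an event of \(\cG_n\) that meets
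\(\{T>n\}\) contains it.

\begin{theorem}[Truncated means]\label{thm:law}
If \(T=T_b(M)\) for a strong e-detector \(M\), then
\begin{equation}\label{eq:trunc}
bP(T\leq m)\leq\E_P[T\wedge m]\qquad(P\in\cP,\ m\in\N).
\end{equation}
In the filtration \((\cG_n)\), the converse holds with \(M=I\).
\end{theorem}

\begin{proof}
Necessity is Theorem~\ref{thm:main}(a) at \(\sigma=T\wedge m\).

For the converse, \eqref{eq:trunc} is trivial at \(m=0\) and extends to
\(m=\infty\) by monotone convergence. Given a horizon \(\sigma\), let \(m\) be
its least value on \(\{\sigma<T\}\), with \(m=\infty\) if that set is empty.
Then \(\sigma\geq T\wedge m\). If \(m<\infty\), the event
\(\{\sigma=m\}\in\cG_m\) meets \(\{T>m\}\), and so contains it. In either case
\(\{T\leq\sigma\}\subseteq\{T\leq m\}\), whence
\[
bP(T\leq\sigma)\leq bP(T\leq m)\leq\E_P[T\wedge m]\leq\E_P[\sigma].
\]
Apply Theorem~\ref{thm:main}(a).
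\end{proof}

Taking \(T\) to be the identity on \(\N\cup\{\infty\}\) shows that
\eqref{eq:trunc} describes exactly the possible null laws of a level-\(b\)
crossing of a strong e-detector.

\subsection{Martingale domination by one-step delays}

Fix one law \(P\); relations between random variables now hold almost surely.
Call an integrable adapted process \(X\) \emph{unprofitable} if
\(\E[X_\tau]\leq0\) for every bounded stopping time \(\tau\). Define
\[
(QX)_n:=\max\{X_n,\ \E[X_{n+1}\mid\cF_n]\}.
\]
The process \(QX\) is again integrable and adapted.

\begin{lemma}[One-step delay]\label{lem:delay}
If \(X\) is unprofitable, then so is \(QX\).
\end{lemma}

\begin{proof}
Given a bounded stopping time \(\tau\), put
\(A_n=\{\tau=n,\ (QX)_n>X_n\}\in\cF_n\) and \(\tau'=\tau+\sum_n\1_{A_n}\). This
is a bounded stopping time, as
\(\{\tau'\leq n\}=\{\tau\leq n\}\setminus A_n\). By the tower property,
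\[
\E[(QX)_\tau]=\E[X_\tau]+\sum_n\E[\1_{A_n}(X_{n+1}-X_n)]
=\E[X_{\tau'}]\leq0.\qedhere
\]
\end{proof}

\begin{theorem}[Martingale domination]\label{thm:mart}
Let \(C\) be a clock with \(C_0=0\) and \(\E[C_n]<\infty\) for all finite
\(n\). For a nonnegative adapted \(M\) with \(M_0=0\), these conditions are
equivalent:
\begin{enumerate}[label=\textup{(\roman*)}]
\item \(M\) is strong under \(P\);
\item \(M-C\leq Y\) for an integrable supermartingale \(Y\) with \(Y_0=0\);
\item \(M-C\leq L\) for an integrable martingale \(L\) with \(L_0=0\).
\end{enumerate}
\end{theorem}

\begin{proof}
Under (i), \(X=M-C\) is integrable and unprofitable. The iterates \(Q^kX\)
increase with \(k\) to an adapted process \(Y\geq X\), and
Lemma~\ref{lem:delay} gives \(\E[(Q^kX)_n]\leq0\). By monotone convergence,
\(Y_n\) is integrable and \(\E[Y_n]\leq0\). Since \(Y_0\geq X_0=0\), this forces
\(Y_0=0\). Letting \(k\to\infty\) in
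\[
(Q^{k+1}X)_n\geq\E[(Q^kX)_{n+1}\mid\cF_n]
\]
shows that \(Y\) is a supermartingale. Thus (ii) holds.

Under (ii), the Doob martingale
\(L_n=Y_n+\sum_{j<n}\bigl(Y_j-\E[Y_{j+1}\mid\cF_j]\bigr)\) starts at zero and
dominates \(Y\). Thus (iii) holds.

Under (iii), optional sampling gives
\(\E[M_{\tau\wedge n}]\leq\E[C_{\tau\wedge n}]\leq\E[C_\tau]\) for every
stopping time \(\tau\) and every \(n\). Fatou's lemma gives (i).
\end{proof}

For such a clock, take \(M=I\) and combine this with Theorem~\ref{thm:main}(a).
An alarm time \(T\) has a strong representation at level \(b\) exactly when
each \(P\in\cP\) admits a \(P\)-martingale \(L^P\) with \(L_0^P=0\) and
\(b\1\{T\leq n\}\leq C_n+L_n^P\) for all \(n\), \(P\)-almost surely.

\section{Discussion}

\subsection{Where the savings come from}

In Theorem~\ref{thm:main}, writing both criteria as \eqref{eq:common} removes
the separate proof for weak processes. In Theorem~\ref{thm:law}, only the first
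time at which a horizon can precede the alarm matters. In
Theorem~\ref{thm:mart}, the majorant need not be identified as the value of a
stopping problem. Its approximations only need nonpositive means, and
Lemma~\ref{lem:delay} supplies this with no assumption on \(\cF_0\).

\subsection{What is not simplified}

For part (a) of Theorem~\ref{thm:main} alone, we use the same witness and the
same estimate as \citet[Theorem~3.3]{ra}.
Propositions~\ref{prop:witness} and~\ref{prop:horizon} show that a general
construction must sometimes reproduce that witness up to the alarm, and that
validity at \(\sigma\wedge T\) cannot be left unused. They are not a formal
lower bound on the length of a proof.

\section{Conclusion}

Weak and strong universality are the same statement, read over two families of
horizons. In each, the false-alarm criterion says that the alarm indicator is
valid, and the indicator inherits validity from any process representing the
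alarm. The run-length and martingale descriptions then follow from two
elementary operations on horizons: finding the earliest stop before the alarm,
and delaying a stop by one step.

\end{document}
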